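# Path-Price Mechanisms for Network Resource Allocation All Have the Same Worst-Case Efficiency Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Johari and Tsitsiklis proved that when users choose rates and pay marginal cost prices, price anticipation destroys at most 1/3 of the surplus, provided marginal costs are affine. They asked for a scalable mechanism whose loss is bounded for all costs. We settle this question for *path-price mechanisms*: links charge marginal cost, a bid is a continuous nonincreasing demand schedule in the total price of a path, and any rate can be requested at any price. The set of permitted bids is otherwise arbitrary. For every class of differentiable, convex, strictly increasing marginal costs, all such mechanisms have exactly the same worst-case efficiency over networks, concave utilities, and pure Nash equilibria. It equals the efficiency of the Cournot game on one link, which is 2/3 for affine marginal costs and zero for the full class. If paths have at most $L$ links, the best guarantee for the full class is $(1+o(1))/L$. It is attained by Kelly's proportional bidding, applied to the excess of each price over its zero-load value.

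**Index Terms**—Congestion pricing, Cournot games, demand function equilibrium, price of anarchy.

## I. INTRODUCTION

A congestion pricing mechanism should ask little of its users and should allocate well even when they act strategically. Johari and Tsitsiklis [1] call a mechanism *scalable* if users act on end-to-end information about their paths, without observing individual links. They measure performance by *aggregate surplus*, that is, total utility minus total cost. This paper determines how much surplus can be guaranteed by market-clearing mechanisms that are scalable in this sense.

Kelly's proportional bidding is scalable, and it is efficient when users take prices as given [2], [3]. For price anticipating users, constant factor guarantees are known when a separate bid is sent to every link. The factor is $3/4$ for fixed capacities [4], and $4\sqrt2-5\approx0.657$ for convex marginal costs that vanish at zero [5]. With one bid per path and fixed capacities, Hajek and Yang [6] showed that no constant guarantee holds. This led Johari and Tsitsiklis [1] to the *Cournot* mechanism, in which users choose rates. They proved a guarantee of $2/3$ for affine marginal costs, and asked whether some scalable mechanism has a bounded loss for all cost functions.

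The negative result of [6] and the positive result of [1] differ in both the mechanism and the costs. We show that, with elastic supply, only the costs matter in the worst case. We consider mechanisms in which links charge marginal cost and a bid specifies a user's rate as a nonincreasing function of the path price. The designer may permit any family of continuous schedules that lets users request every rate at every price. Utilities are concave, and marginal costs are differentiable, convex, and strictly increasing. There are three main results.

1. **The mechanism does not affect the worst case** (Theorem 3). For each class of costs, every such mechanism has the same worst-case efficiency at pure Nash equilibria on networks: that of the single-link Cournot game. The mechanism of [1] is therefore optimal among them for every class of costs. Kelly's mechanism, with one bid per path, also has the guarantee $2/3$ in the affine case. None of them has a constant guarantee for all costs.

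2. **Other symmetric signals do not help** (Theorem 8). Let rates depend on the link prices of a path in any continuous, symmetric, nonincreasing way, and let the cost class be closed under rescaling of capacity. There are still networks in which no pure equilibrium exceeds the Cournot bound by more than an arbitrarily small amount.

3. **Path length sets the limit** (Theorem 10). If paths have at most $L\ge2$ links, the best guarantee at pure equilibria that is valid for all costs lies between $(\sqrt L+4)^{-2}$ and $(L-1)^{-1}$. Proportional bidding achieves the lower bound.

On a single link the choice of bids matters a great deal. For fixed capacity, proportional bidding is optimal within a class of smooth scalar mechanisms with concave payoffs [7]. Caragiannis, Fotakis, and Skoulakis [8] obtain efficiency arbitrarily close to one with more elastic schedules. Our results apply to their schedules when supply is elastic, and show that no such advantage survives in the worst case over networks. For games in which users choose rates, Harks and Miller [9] bound the loss of marginal cost pricing and other cost sharing methods under nonlinear costs. Chen and Zhang [10] optimize the pricing rule for quadratic costs. Payments that discriminate among users can support efficient equilibria [7], [9], [11], but they fall outside our class.

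Games in which players submit schedules go back to Klemperer and Meyer [12]. In a single market, it is a familiar principle that their outcomes lie between the competitive and Cournot outcomes. Our lower bound extends that principle to users with several overlapping paths. Efficiency bounds for particular families of supply functions in power networks appear in [13], [14]. Our main theorem can also be read as a companion to Roughgarden's theorem that the worst-case loss from selfish routing does not depend on the topology [15].

Section II computes the single-link benchmark. Section III defines the mechanisms and proves the main theorem. Section IV considers other signals and other link prices, and Section V considers paths of bounded length.

## II. A SINGLE LINK

We use the following assumptions throughout.

*Assumption 1:* Each utility function $U_n:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing.

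*Assumption 2:* Each link has a differentiable, convex, strictly increasing price function $p:[0,\infty)\to[0,\infty)$, and its cost at load $f$ is $C(f)=\int_0^f p(z)\,dz$.

Unlike [1], we allow utilities with kinks. As in [5], we require $p$ to be strictly increasing. Thus $p$ is unbounded, $p'$ is continuous, and $p'(f)>0$ for $f>0$. Define
$$\Pi(v)=\max_{f\ge0}\,[vf-C(f)].$$
Then $\Pi(p(f))=fp(f)-C(f)$, and $\Pi'(v)=p^{-1}(v)$ for $v\ge p(0)$.

In the Cournot game on one link, each user chooses a rate and pays $p(f)$ per unit, where $f$ is the total rate. Fix $0<x<f$. Give one user a linear utility of slope $p(f)+xp'(f)$, and give $N$ others linear utilities of slope $p(f)+p'(f)(f-x)/N$. Payoffs are concave in the user's own rate, so the first-order conditions show that the rates $x$ and $(f-x)/N$ form an equilibrium. As $N\to\infty$, the ratio of its surplus to the maximal surplus tends to
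$$\Gamma(x,f)=\frac{\Pi(p(f))+x^2p'(f)}{\Pi\big(p(f)+xp'(f)\big)}. \tag{1}$$
This is the configuration identified for affine $p$ in [1, Th. 3]. For a price function $p$ and a nonempty class $\mathcal P$ of price functions, set
$$\rho(p)=\inf_{0<x<f}\Gamma(x,f),\qquad \rho(\mathcal P)=\inf_{p\in\mathcal P}\rho(p).$$
Theorem 3 will confirm that $\rho(\mathcal P)$ is the worst-case efficiency of this game. We also define the maximal *elasticity*
$$\mathcal E(\mathcal P)=\sup_{p\in\mathcal P,\ f>0}\ \frac{fp'(f)}{p(f)-p(0)}\in[1,\infty].$$

**Proposition 1:** Suppose that Assumption 2 holds.

(a) We have $\rho(p)\le1$, and for all $f,z\ge0$,
$$\rho(p)\,\Pi\big(p(f)+zp'(f)\big)\le\Pi(p(f))+z^2p'(f). \tag{2}$$

(b) If $p$ is affine, then $\rho(p)=2/3$. If $p(f)=af^k$ with $k\ge1$, then
$$\rho(p)=\frac{2}{1+\sqrt k}\left(\frac{1+\sqrt k}{1+\sqrt k+k}\right)^{1/k}.$$

(c) With $\mathcal E=\mathcal E(\mathcal P)$,
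$$\frac1{1+\sqrt{\mathcal E/2}}\le\rho(\mathcal P)\le\frac2{1+\sqrt{\mathcal E}}.$$

*Proof:* Write $s=p'(f)$. Convexity gives
$$f\le p^{-1}(p(f)+zs)\le f+z. \tag{3}$$
Letting $x\to0$ in (1) shows that $\rho(p)\le1$. For $z\le f$, inequality (2) follows from the definition and continuity; it is trivial if $f=z=0$. For $z\ge f$, the derivative in $z$ of the right side minus the left side is at least $s(2z-f-z)\ge0$, by (3). This proves (a).

Put $u=x/f$. For affine $p$ we have $\Gamma=(1+2u^2)/(1+u)^2$, which is minimized at $u=1/2$. For $p(f)=af^k$,
$$\Gamma=\frac{1+(k+1)u^2}{(1+ku)^{1+1/k}}.$$
The derivative has the sign of $(k-1)u^2+2u-1$, so the minimum is at $u=1/(1+\sqrt k)$. Substitution gives (b).

For (c), let $e=fs/(p(f)-p(0))$ and $A=\Pi(p(f))/[f(p(f)-p(0))]$. Convexity and monotonicity give $e\ge1$ and $1/2\le A\le1$. Integrating (3) yields
$$\frac{A+eu^2}{A+eu+eu^2/2}\le\Gamma\le\frac{A+eu^2}{A+eu}.$$
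The lower bound follows from $eu\le\sqrt{e/2}\,(1/2+eu^2)$. The upper bound follows by letting $u\to1/\sqrt e$. $\square$

## III. GENERAL NETWORKS

A network has finitely many links $j$, paths $q$, and users $n$. A path is a nonempty set of links and belongs to one user; we write $j\in q$ and $q\in n$. A user may have several paths, and they may overlap. For path rates $\boldsymbol y\ge0$, define
$$d_n=\sum_{q\in n}y_q,\qquad x_{jn}=\sum_{q\in n:\,j\in q}y_q,\qquad f_j=\sum_nx_{jn}.$$
The aggregate surplus is
$$W(\boldsymbol y)=\sum_nU_n(d_n)-\sum_jC_j(f_j).$$
Its maximum $W^*$ is attained, since costs are superlinear and utilities are concave. Starred quantities refer to a fixed maximizer $\boldsymbol y^*$.

Link $j$ charges $\mu_j=p_j(f_j)$. The price of path $q$ is $\lambda_q=\sum_{j\in q}\mu_j$, and we write $\lambda_q^0=\sum_{j\in q}p_j(0)$. The payoff of user $n$ is
$$Q_n=U_n(d_n)-\sum_{q\in n}\lambda_qy_q.$$

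*Definition:* A *schedule* for path $q$ is a continuous nonincreasing function $D:[\lambda_q^0,\infty)\to[0,\infty]$ that is finite on $(\lambda_q^0,\infty)$. A *path-price mechanism* assigns a set $\mathcal D_q$ of schedules to each path of each network. We require that $\mathcal D_q$ contain the zero schedule and, for every $\lambda>\lambda^0_q$ and $y>0$, a schedule with $D(\lambda)=y$. Each user bids a schedule $D_q\in\mathcal D_q$ on each of its paths. The allocation is the vector that *clears* these bids:
$$y_q=D_q(\lambda_q(\boldsymbol y))\quad\text{for all }q. \tag{4}$$

The sets $\mathcal D_q$ may have any dimension and may depend on the topology and the costs. Examples include:

- constant schedules, which give the Cournot mechanism [1];
- the schedules $w/\lambda$, which give Kelly's mechanism [3] with one bid per path;
- the schedules $(w/\lambda)^{1/a}$ for a fixed $a>0$, as in [8];
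- the set of all schedules.

A price taking user can select any rates at prices above $\lambda_q^0$. Marginal cost pricing then makes competitive equilibria efficient, as in [1, Prop. 5]. We study users who anticipate the solution of (4). Unless stated otherwise, *equilibrium* means pure Nash equilibrium in bids.

**Proposition 2:** Suppose that Assumption 2 holds.

(a) Every profile of schedules has a unique clearing vector.

(b) Given the bids of the others, user $n$ can obtain any rate vector $\bar{\boldsymbol y}_n\ge0$ by suitable bids.

*Proof:* Choose $B$ such that $B>D_q(\lambda^0_q+1)$ and $p_j(B)\ge p_j(0)+1$ for all $q,j$. By Brouwer's theorem, the map $\boldsymbol y\mapsto(\min\{B,D_q(\lambda_q(\boldsymbol y))\})_q$ has a fixed point in the cube with sides $[0,B]$. If $y_q=B$ there, then $\lambda_q\ge\lambda_q^0+1$, a contradiction. So the fixed point solves (4).

If $\Delta$ denotes the difference between two solutions, then
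$$\sum_j\Delta\mu_j\Delta f_j=\sum_q\Delta\lambda_q\Delta y_q\le0.$$
Since each $p_j$ is strictly increasing, the loads agree. Hence so do the prices and the rates.

For (b), clear the market with the constant schedules $\bar y_q$ in place of the bids of user $n$. If $\bar y_q>0$, the resulting price exceeds $\lambda_q^0$, so some schedule in $\mathcal D_q$ takes the value $\bar y_q$ at that price. If $\bar y_q=0$, use the zero schedule. The same vector clears these bids, and it is unique by (a). $\square$

The worst cases will be *series networks*, whose links are arranged in a line. There are $K$ *shared* links, each with a *local* user whose only path is that link. The remaining links are *transit* links. There are also $N$ *through* users, whose only path is the whole line.

**Theorem 3:** Let $\mathcal P$ be a nonempty class of price functions satisfying Assumption 2.

(a) Under every path-price mechanism, on every network with price functions in $\mathcal P$ and utilities satisfying Assumption 1, every equilibrium satisfies
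$$W\ge\rho(\mathcal P)\,W^*.$$

(b) For every $\eta>0$, there is a series network of identical links from $\mathcal P$, with piecewise linear utilities and $W^*>0$, on which every path-price mechanism has an equilibrium satisfying
$$W\le(\rho(\mathcal P)+\eta)\,W^*. \tag{5}$$

(c) For every $\eta>0$, there is also such a network with linear utilities on which every equilibrium of every path-price mechanism satisfies (5).

By (a) and (b), the worst-case efficiency of every path-price mechanism is exactly $\rho(\mathcal P)$. By (c), selecting the best equilibrium does not improve it. Parts (a) and (c) do not assert that equilibria exist.

*Proof:* We first prove (a). We then describe how a series network responds to a deviation, and use this description to prove (b) and (c).

*Step 1: The lower bound.* Fix an equilibrium, and write $\rho=\rho(\mathcal P)$ and $s_j=p_j'(f_j)$. In the Cournot game, the marginal payment of user $n$ on link $j$ is $\mu_j+s_jx_{jn}$. In general, the responses of other users couple the links, and no such formula holds. The next lemma replaces $x_{jn}$ by a number $z_{jn}$ that is controlled only through a sum over links. Its proof adapts the firm nonexpansiveness of resolvents of monotone maps [16].

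**Lemma 4:** For each user $n$ there are real numbers $z_{jn}$ such that
$$\rho U_n(d_n^*)-U_n(d_n)\le\sum_j(\mu_j+s_jz_{jn})(\rho x_{jn}^*-x_{jn}), \tag{6}$$
$$\sum_js_jz_{jn}x_{jn}=\sum_js_jz_{jn}^2. \tag{7}$$

*Proof of Lemma:* Write $\boldsymbol x=(x_{jn})_j$ and $\boldsymbol h=(\rho x^*_{jn}-x_{jn})_j$. For $0<t\le1$, let user $n$ move to the rates $(1-t)\boldsymbol y_n+t\rho\boldsymbol y_n^*$, as Proposition 2 permits. Let $\Delta$ denote the resulting changes. The other users' schedules are nonincreasing, so
$$\sum_j\Delta\mu_j(\Delta f_j-th_j)=\sum_{q\notin n}\Delta\lambda_q\Delta y_q\le0. \tag{8}$$
A term on the left can be negative only if $\Delta f_j$ lies between $0$ and $th_j$. The negative terms therefore tend to zero as $t\to0$, and by (8) so do all terms. Strict monotonicity of $p_j$ then gives $\Delta f_j\to0$.

Let $\sigma_j=\Delta\mu_j/\Delta f_j$, with $\sigma_j=s_j$ if $\Delta f_j=0$. Then $\sigma_j\ge0$ and $\sigma_j\to s_j$. Write $\langle\boldsymbol a,\boldsymbol b\rangle_\sigma=\sum_j\sigma_ja_jb_j$, with seminorm $\|\cdot\|_\sigma$. Inequality (8) says that
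$$\|\Delta\boldsymbol f-t\boldsymbol h/2\|_\sigma\le t\|\boldsymbol h\|_\sigma/2.$$
The payment of user $n$ changes by $t\sum_jh_j(\mu_j+\Delta\mu_j)+\langle\boldsymbol x,\Delta\boldsymbol f\rangle_\sigma$. By the Cauchy–Schwarz inequality, this is at most
$$t\sum_jh_j(\mu_j+\Delta\mu_j)+\frac t2\big(\langle\boldsymbol x,\boldsymbol h\rangle_\sigma+\|\boldsymbol x\|_\sigma\|\boldsymbol h\|_\sigma\big).$$
Its utility changes by at least $t[\rho U_n(d_n^*)-U_n(d_n)]$, by concavity and $U_n(0)\ge0$. The deviation is not profitable. Dividing by $t$ and letting $t\to0$, we obtain
$$\rho U_n(d_n^*)-U_n(d_n)\le\sum_j\mu_jh_j+\tfrac12\big(\langle\boldsymbol x,\boldsymbol h\rangle_s+\|\boldsymbol x\|_s\|\boldsymbol h\|_s\big).$$
If $\|\boldsymbol h\|_s=0$, take $\boldsymbol z=0$. Otherwise take
$$\boldsymbol z=\frac12\Big(\boldsymbol x+\frac{\|\boldsymbol x\|_s}{\|\boldsymbol h\|_s}\boldsymbol h\Big).$$
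In both cases the last term of the preceding inequality equals $\langle\boldsymbol z,\boldsymbol h\rangle_s$, and $\|\boldsymbol z\|_s^2=\langle\boldsymbol z,\boldsymbol x\rangle_s$. $\square$

Let $\zeta_j=\max\{0,\max_nz_{jn}\}$. Substitute (7) into (6) and sum over users. Since $x^*_{jn}\ge0$,
$$\rho\sum_nU_n(d_n^*)-\sum_nU_n(d_n)\le\sum_j\big[\rho f_j^*(\mu_j+s_j\zeta_j)-\mu_jf_j-s_j\zeta_j^2\big].$$
Including the costs gives
$$\rho W^*-W\le\sum_j\big[\rho\,\Pi_j(\mu_j+s_j\zeta_j)-\Pi_j(\mu_j)-s_j\zeta_j^2\big].$$
Each bracket is nonpositive by (2). This proves (a).

*Step 2: Deviations in a series network.* Let $T$ be the total rate of the through users.

**Lemma 5:** Suppose that one user of a series network changes its bid, and that its rate changes by $\delta$.

(a) The load of each link on its path changes by an amount between $0$ and $\delta$.

(b) Suppose that it is the local user of link $j$. Then $\Delta T$ lies between $0$ and $-\delta$, and the load of every other link changes by an amount between $0$ and $\Delta T$. Moreover,
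$$|\Delta\mu_j|\ge\sum_{i\text{ transit}}|\Delta\mu_i|. \tag{9}$$

*Proof of Lemma:* If the local user of link $i$ keeps its bid, then $(\Delta f_i-\Delta T)\Delta f_i\le0$, so $\Delta f_i$ lies between $0$ and $\Delta T$. On a transit link, $\Delta f_i=\Delta T$.

Suppose that a through user deviates. All prices move weakly in the direction of $\Delta T$, so the total change $\Delta T-\delta$ of the other through users satisfies $(\Delta T-\delta)\Delta T\le0$. Hence $\Delta T$ lies between $0$ and $\delta$, which gives (a).

Suppose that the local user of link $j$ deviates, so that $\Delta f_j=\delta+\Delta T$. If $\Delta T=0$, all claims are immediate. If $\Delta T>0$, some link price must have fallen, and this can only be $\mu_j$. Thus $\delta<\Delta f_j<0$. The total price of the line must also have fallen, which gives (9). The case $\Delta T<0$ is symmetric. $\square$

Inequality (9) drives the upper bounds. With many transit links, through traffic barely responds to one local user, however elastic its schedules are. Each local user then faces almost the same problem as in the Cournot game.

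We record one more consequence. Consider a user with rate $y$ and path price $\lambda$, and let $S$ be the sum of the slopes $p_i'(f_i)$ on its path. Call $\lambda+yS$ its *Cournot margin*. If its rate changes by $\delta<0$, then by Lemma 5(a) and convexity its price is at least $\lambda+\delta S$. Its payment therefore falls by at most $|\delta|(\lambda+yS)$. Hence:

> (∗) A user whose utility is linear on $[0,y]$, with slope equal to its Cournot margin, cannot gain by lowering its rate.

For the rest of the proof, fix $p\in\mathcal P$ and $0<x<f$ with $\Gamma(x,f)<\rho(\mathcal P)+\eta$. Put
$$s=p'(f),\qquad\alpha=p(f)+xs,\qquad Y=f-x.$$

*Step 3: An inefficient equilibrium.* Take $M$ transit links and $K=N=M^2$, and give every link the price function $p$. Assign rate $x$ to each local user and $Y/N$ to each through user. Every path-price mechanism has bids that this allocation clears.

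A through user has Cournot margin
$$v=Kp(f)+Mp(Y)+\frac YN\big(Ks+Mp'(Y)\big).$$
Give it the utility $v\min\{d,Y/N\}$. By (∗) it does not gain from a lower rate. A higher rate adds no utility and raises its payment.

Let $c=(p(Y)-p(0))/Y>0$ and $s_M=(1/s+1/(Mc))^{-1}$. Give each local user the utility that vanishes at zero, has slope $\alpha$ on $[0,x]$, and has slope $\alpha_M=p(f)+xs_M<\alpha$ thereafter. Again (∗) rules out a lower rate. Suppose that the local user of link $j$ raises its rate by $\delta>0$. By Lemma 5 and convexity,
$$\delta=\Delta f_j+|\Delta T|,\qquad\Delta\mu_j\ge s\,\Delta f_j,\qquad\Delta\mu_j\ge Mc\,|\Delta T|.$$
Hence $\Delta\mu_j\ge s_M\delta$. Its payment rises by at least $\delta p(f)+x\Delta\mu_j\ge\alpha_M\delta$, so it does not gain. The bids form an equilibrium.

As $M\to\infty$, we have $v/K\to p(f)$ and $\alpha_M\to\alpha$. Therefore
$$W/K\to\alpha x+p(f)Y-C(f)=\Pi(p(f))+x^2s. \tag{10}$$
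Serving only local users gives $W^*\ge K\Pi(\alpha_M)$. Thus $\limsup W/W^*\le\Gamma(x,f)$, which proves (b).

*Step 4: All equilibria.* Let the shared links have price function $p$, and put $b=p^{-1}(\alpha)>f$. Call a finite set of transit links an *$\epsilon$-anchor* if the following holds for all $K$, $N$, and bids: whenever a local user changes its bid, and the load of its link is at most $2b$ both before and after, we have $|\Delta T|\le\epsilon$.

**Lemma 6:** Suppose that an $\epsilon$-anchor exists for every $\epsilon>0$. Then there is a series network, with an anchor as its transit links and with linear utilities, in which $W^*>0$ and every equilibrium satisfies (5).

*Proof of Lemma:* For each integer $m\ge1$, take a $(1/m)$-anchor. Choose $K=N\ge m$ so large that the sum of its prices at load $b$, and the sum of its slopes there, are both at most $K/m$. Give local users the utility $\alpha d$ and through users the utility $Kp(f)d$. Then $W^*\ge K\Pi(\alpha)$.

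Suppose that for every $m$ some mechanism has an equilibrium violating (5). Denote its local rates by $x_j$ and the price of the line by $\lambda$. Payoffs are nonnegative, since the zero bid is available. Hence
$$T>0\quad\Longrightarrow\quad\lambda\le Kp(f), \tag{11}$$
and so $T\le f$. Similarly, $x_j>0$ implies $p(T+x_j)\le\alpha$. All loads are therefore at most $b$. Pass to a subsequence along which $T\to\bar T$.

Write $g_T(z)=z(\alpha-p(T+z))$. If a local user moves to a rate $z\in[0,b]$, its link has load at most $2b$, by Lemma 5(a). The anchor property and the equilibrium condition give
$$g_T(x_j)\ge g_{T+1/m}(z)\quad\text{for all }z\in[0,b].$$
The function $g_{\bar T}$ is strictly concave, and its maximizer $\bar x$ lies in $(0,b)$ because $p(\bar T)<\alpha$. By compactness, $\max_j|x_j-\bar x|\to0$. With $\bar f=\bar T+\bar x$, we obtain
$$p(\bar f)+\bar xp'(\bar f)=\alpha,\qquad\lambda/K\to p(\bar f). \tag{12}$$

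Some through user has rate at most $f/N$. A small increase of its rate is not profitable, so Lemma 5(a) gives
$$Kp(f)\le\lambda+\frac fN\big(Kp'(b)+K/m\big).$$
In the limit, $\bar f\ge f$. Then (12) gives $\bar x\le x$, and so $\bar T\ge f-x>0$. Now (11) gives $\bar f\le f$. Thus $\bar f=f$, and $\bar x=x$ by (12). The limit (10) therefore holds along the subsequence, contradicting the violation of (5). $\square$

Finally, take $M$ transit links with price function $p$. By (9) and convexity, any deviation in the definition of an anchor satisfies
$$M\big(p(|\Delta T|)-p(0)\big)\le p(2b).$$
These links form an $\epsilon$-anchor for large $M$, and Lemma 6 proves (c). $\square$

Together with Proposition 1, the theorem answers the question of [1] for this class of mechanisms.

**Corollary 7:** Under Assumptions 1 and 2, the following are equivalent:

1. some path-price mechanism guarantees a positive constant fraction of $W^*$ at all equilibria, on all networks with price functions in $\mathcal P$;
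2. every path-price mechanism does;
3. $\mathcal E(\mathcal P)<\infty$.

For example, no path-price mechanism has such a guarantee on networks of identical links with $p(f)=e^f-1$. Already for $p(f)=f^2$, the common guarantee is about $0.613$, below the value $0.657$ obtained with link-by-link bids [5].

A price taking user satisfies Lemma 4 with $\boldsymbol z=0$. Theorem 3(a) therefore also covers any mixture of price taking and price anticipating users.

## IV. OTHER SIGNALS AND OTHER PRICES

A network could report the largest link price on a path, an end-to-end marking probability, or several such statistics. None of these identifies which link has which price.

In a *symmetric mechanism*, a schedule is a continuous function $D:[0,\infty)^{|q|}\to[0,\infty]$ of the link prices on the path. It is invariant under permutations, nonincreasing in each argument, and finite at positive vectors. The permitted bids include the zero schedule and, for each positive price vector and each rate, a schedule requesting that rate at those prices. Link prices and payments are unchanged.

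**Theorem 8:** Let $\mathcal P$ be as in Theorem 3, and suppose that it contains $f\mapsto p(af)$ whenever $p\in\mathcal P$ and $a\ge1$. For every $\eta>0$, there is a series network with price functions in $\mathcal P$, linear utilities, and $W^*>0$, on which every equilibrium of every symmetric mechanism satisfies (5).

Thus a symmetric mechanism either fails to have a pure equilibrium on some network, or guarantees no more than the Cournot mechanism.

*Proof:* Clearing vectors exist by the argument of Proposition 2, using $B>D_q(1,\dots,1)$. They are unique on a series network. Indeed, between two of them every load changes by an amount between $0$ and $\Delta T$, as in Lemma 5. Monotonicity of the through schedules then forces $\Delta T=0$.

Proposition 2(b) follows as before. The proof of Lemma 5, apart from (9), uses only monotonicity in each link price. Hence Lemma 6 remains valid, and it suffices to construct anchors.

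Fix $p,x,f,b$ as above. Put $a=1+\epsilon/(2b)$, and choose $M$ with $a^M\epsilon\ge2b$. Take transit links $i=0,\dots,M$ with prices $p(a^iT)$. Consider two outcomes that differ in the bid of the local user of link $j$, with $f_j,f_j'\le2b$. Suppose, after relabeling, that $T-T'>\epsilon$. Then $T>\epsilon$ and $aT'\le T$. Consequently,
$$p(a^iT')\le p(a^{i-1}T)\quad(1\le i\le M),$$
$$p(T')\le p(f_j),\qquad p(f_j')\le p(a^MT).$$
On every other shared link, the primed price is at most the unprimed price. So the primed price vector is dominated by a permutation of the unprimed one. Symmetry and monotonicity give $T'\ge T$, a contradiction. $\square$

One could instead give up marginal cost pricing. For $p(f)=f^k$, Proposition 1 gives $\rho(p)\sim2/\sqrt k$ as $k\to\infty$. A different convex price function cannot improve this asymptotically.

**Proposition 9:** Suppose that every link has marginal cost $f^k$, with $k\ge2$, but charges $\tilde p(f)$, where $\tilde p$ is a fixed function satisfying Assumption 2. Let bids and clearing be as in Section III. If all equilibria on all networks satisfy $W\ge\gamma W^*$ under Assumption 1, then $\gamma\le2/\sqrt k$.

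*Proof:* Assume $\gamma>0$. Carry out Step 3 with $\tilde p$, and evaluate surplus with the true cost $C$ and its function $\Pi$. This gives, for all $0<x<f$,
$$f\tilde p(f)+x^2\tilde p'(f)-C(f)\ge\gamma\,\Pi\big(\tilde p(f)+x\tilde p'(f)\big). \tag{13}$$
Let $x\to0$. Since $\Pi(v)\ge v^{1+1/k}/2$, we find that $C(f)\le f\tilde p(f)$ and $\tilde p(f)\le(2f/\gamma)^k$.

Fix $1<e_0<k$. There is an $f$ with $e:=f\tilde p'(f)/\tilde p(f)>e_0$. Otherwise we would have $\tilde p(f)\ge\tilde p(1)f^{e_0}$ on $(0,1)$, contradicting the last bound. At this $f$, take $x=f/\sqrt e$. The left side of (13) is at most $2f\tilde p(f)$. The right side is at least
$$\gamma\big[(1+\sqrt e)f\tilde p(f)-C(f)\big]\ge\gamma\sqrt e\,f\tilde p(f).$$
Thus $\gamma\le2/\sqrt{e_0}$, and we let $e_0\to k$. $\square$

## V. PATHS OF BOUNDED LENGTH

We return to path-price mechanisms with marginal cost prices. The networks in Theorem 3 have long paths. When path length is bounded, the choice of mechanism matters. The Cournot mechanism has no guarantee valid for all costs even on one link, whereas proportional bidding does.

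The *proportional mechanism* has the schedules $w_q/(\lambda-\lambda_q^0)$, where $w_q\ge0$ and $w_q=0$ denotes the zero schedule. When all $p_j(0)=0$, it is Kelly's mechanism with one bid per path. A *coarse correlated equilibrium* is a distribution over bid profiles under which no user gains in expectation by switching to fixed bids. Every mixed Nash equilibrium is one.

**Theorem 10:** Consider networks satisfying Assumptions 1 and 2 in which each path has at most $L$ links.

(a) If $L\ge2$, every path-price mechanism has worst-case efficiency at most $1/(L-1)$, even with monomial price functions.

(b) Every equilibrium of the proportional mechanism satisfies
$$W\ge\frac{W^*}{(\sqrt L+4)^2}.$$

(c) If all $p_j(0)=0$, the proportional mechanism has a mixed Nash equilibrium, and the bound in (b) holds in expectation at every coarse correlated equilibrium.

*Proof:* For (a), take a series network with $K=L-1$ shared links and one transit link. For an integer $m\ge2$, put
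$$x=2/m,\qquad\mu_0=(1+x)/m,\qquad N=m^2.$$
The transit link has price $T^m$, and each shared link has price $\mu_0(f/(1+x))^{m^2}$. Choose bids that give each through user rate $1/N$ and each local user rate $x$. At these loads every price function has slope $m$.

Give each through user the utility $v\min\{d,1/N\}$, where $v=1+K\mu_0+L/m$ is its Cournot margin. Give each local user the utility that vanishes at zero, has slope $\mu_0+2$ on $[0,x]$, and has slope $1$ thereafter. As in Step 3, only an increase $\delta>0$ by a local user needs to be checked.

Let $\tau=-\Delta T\in[0,1]$, and let $\Delta\mu$ be the increase in that user's price. Lemma 5 and convexity give
$$\Delta\mu\ge1-(1-\tau)^m\ge\frac{m\tau}{1+m\tau},\qquad\Delta\mu\ge m(\delta-\tau).$$
If $\Delta\mu<1$, both $m\tau$ and $m(\delta-\tau)$ are at most $\Delta\mu/(1-\Delta\mu)$. Adding these bounds gives $(x+\delta)\Delta\mu\ge\delta$. The same inequality is immediate if $\Delta\mu\ge1$. The payment thus rises by at least the utility gained, and the bids form an equilibrium. As $m\to\infty$,
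$$W\le v+Kx(\mu_0+2)\to1,\qquad W^*\ge K(1-\mu_0)\to K.$$
This proves (a).

For (b) and (c), we use a smoothness argument in the style of Syrgkanis and Tardos [17]. Related bounds for pay-your-bid mechanisms with sparse packing constraints appear in [18].

Replace $p_j$ by $p_j-p_j(0)$, and replace $U_n$ by
$$V_n(\boldsymbol y_n)=U_n(d_n)-\sum_{q\in n}\lambda_q^0y_q.$$
Payoffs and surplus are unchanged, $V_n$ is concave, and $V_n(0)\ge0$. With the new prices and costs, clearing means $y_q\lambda_q=w_q$. Put $\theta=1/(\sqrt L+2)$ and $\beta=1-\theta$. Direct calculation gives
$$2\theta+L\theta^2(1+2\theta)\le1,\qquad\theta\beta\ge1/(\sqrt L+4). \tag{14}$$

Fix any bid profile. Let $\pi_j=f_j\mu_j-C_j(f_j)$ and $\pi=\sum_j\pi_j$, so that $W=\sum_nQ_n+\pi$. Since $p_j$ is convex and vanishes at zero,
$$f_j\mu_j\le2\pi_j,\qquad C_j(\beta f_j^*)\le\beta^2C_j(f_j^*). \tag{15}$$
Define
$$\gamma_{jn}=\frac{\theta x_{jn}^*}{f_j^*},\qquad\kappa_{qn}=\max_{j\in q}\gamma_{jn},\qquad\bar\gamma_{jn}=\frac1{f_j}\sum_{q:\,j\in q}\kappa_{qn}y_q.$$
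Here $\gamma_{jn}=0$ if $f_j^*=0$, and $\bar\gamma_{jn}=\gamma_{jn}$ if $f_j=0$. Since paths have at most $L$ links,
$$\gamma_{jn}\le\bar\gamma_{jn}\le\theta,\qquad\sum_n\gamma_{jn}\le\theta,\qquad\sum_n\bar\gamma_{jn}\le L\theta.$$
Set
$$R_n=\sum_{q\in n}w_q+\sum_j\big[(1+2\theta)\bar\gamma_{jn}\pi_j+\beta^2\gamma_{jn}C_j(f_j^*)\big]\ge0.$$
Because $\sum_qw_q=\sum_jf_j\mu_j\le2\pi$, inequality (14) gives
$$\theta\sum_nR_n\le\pi+\theta^2\beta^2\sum_jC_j(f_j^*). \tag{16}$$

**Lemma 11:** If user $n$ changes its bids arbitrarily, and primes denote the new outcome, then
$$\sum_{q\in n}\lambda_q'(\theta\beta y_q^*-y_q')\le R_n.$$

*Proof of Lemma:* Let $\hat y_q=\theta\beta y_q^*$ for $q\in n$, and $\hat y_q=(1-\kappa_{qn})y_q$ for $q\notin n$. The corresponding loads satisfy
$$\hat f_j\le(1-\bar\gamma_{jn})f_j+\gamma_{jn}\beta f_j^*.$$
The weights $1-\bar\gamma_{jn}$ and $\gamma_{jn}$ sum to at most one. By convexity, $C_j(0)=0$, and (15),
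$$C_j(\hat f_j)-C_j(f_j)\le-\bar\gamma_{jn}C_j(f_j)+\beta^2\gamma_{jn}C_j(f_j^*). \tag{17}$$
On the other hand, the tangent inequalities for $C_j$ at $f_j'$ and at $f_j$ give
$$\sum_j\big[C_j(\hat f_j)-C_j(f_j)\big]\ge\sum_q\big[\lambda_q'(\hat y_q-y_q')+\lambda_q(y_q'-y_q)\big]. \tag{18}$$
For $q\in n$, we use $\lambda_q(y_q'-y_q)\ge-w_q$. For $q\notin n$, the term in (18) vanishes if $w_q=0$. Otherwise put $u=y_q'/y_q=\lambda_q/\lambda_q'$. The term is then
$$w_q\Big(\frac{1-\kappa_{qn}}u+u-2\Big)\ge-2w_q\big(1-\sqrt{1-\kappa_{qn}}\big)\ge-(1+\theta)\kappa_{qn}w_q,$$
where the last step uses $\kappa_{qn}\le\theta$. Finally,
$$\sum_q\kappa_{qn}w_q=\sum_j\bar\gamma_{jn}f_j\mu_j,\qquad(1+\theta)f_j\mu_j-C_j(f_j)\le(1+2\theta)\pi_j.$$
Combining these estimates with (17) and (18) proves the lemma. $\square$

Suppose that the bids form an equilibrium. User $n$ can obtain the rates $\theta^2\beta\boldsymbol y_n^*$. By Lemma 11 it then pays at most $\theta R_n/\beta$, and by concavity its value is at least $\theta^2\beta V_n(\boldsymbol y_n^*)$. Since also $Q_n\ge0$,
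$$Q_n\ge\beta Q_n\ge\theta^2\beta^2V_n(\boldsymbol y_n^*)-\theta R_n.$$
Summing and using (16) gives $W\ge\theta^2\beta^2W^*$. With (14), this proves (b).

For (c) we have $V_n=U_n$, and we need a deviation that does not depend on the other bids. Write $U_n^*=U_n(d_n^*)$. If $d_n^*>0$ and $U_n^*>0$, let user $n$ bid
$$w_q'=\theta^2\beta\,U_n^*y_q^*/d_n^*,\qquad q\in n.$$
Put $t=\theta+R_n/(\theta\beta U_n^*)$. Lemma 11 gives $\sum_{q\in n}\lambda_q'y_q^*\le tU_n^*$. By the Cauchy–Schwarz inequality,
$$d_n'=\sum_{q\in n:\,y_q^*>0}\frac{w_q'}{\lambda_q'}\ge\frac{\theta^2\beta}t\,d_n^*.$$
Here $\theta^2\beta/t\le1$. Using concavity and $1/t\ge2-t$, the payoff of the deviation is at least
$$\theta^2\beta U_n^*(1/t-1)\ge\theta^2\beta U_n^*(1-t)=\theta^2\beta^2U_n^*-\theta R_n.$$
If $d_n^*=0$ or $U_n^*=0$, the zero bid achieves this last bound. By (16), at every bid profile the deviation payoffs sum to at least $\theta^2\beta^2W^*-\pi$. Taking expectations at a coarse correlated equilibrium gives $\mathbb E[W]\ge\theta^2\beta^2W^*$.

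It remains to prove existence. For $j\in q$ we have $y_qp_j(y_q)\le w_q$. So rates are locally bounded in the bids, and $y_q=o(w_q)$ as $w_q\to\infty$, uniformly in the other bids. The equations $y_q\lambda_q(\boldsymbol y)=w_q$ have a unique solution, which is therefore continuous in the bids. Utilities grow at most linearly, so the zero bid dominates all bid vectors outside some compact box. A game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed Nash equilibrium [19]. $\square$

## VI. CONCLUSION

Under Assumptions 1 and 2, the worst-case efficiency of a path-price mechanism at pure equilibria depends on the link costs alone. No choice of schedules does worse than the Cournot mechanism, and long paths prevent any choice from doing better. A guarantee valid for all costs requires a bound $L$ on path length. The best such guarantee is asymptotic to $1/L$, and proportional bidding attains it.

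These results do not cover mechanisms that address bids to individual links, discriminate among users, choose routes on the users' behalf, or let link prices depend on bids other than through the load. They also do not assert that pure equilibria exist on every network. That property is known for the Cournot mechanism with differentiable utilities [1], and it remains a reason to prefer that mechanism among those with the same worst case.
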